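# Releasing a Differentially Private Word Histogram from Correlated Text at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A private language model can obtain its vocabulary by releasing a noisy word histogram and running a tokenizer on it. The protected unit is a whole document, whose words depend on one another. We ask how many documents are needed before a private histogram supports the same conclusions as the true one. Let $H$ be any finite family of bounded word statistics, and suppose that $m$ random documents estimate all of them without privacy. We prove that about $\sqrt{m\log|H|}/\epsilon$ documents suffice to release an $(\epsilon,\delta)$-differentially private histogram that estimates all of them too. The bound hides logarithms and factors polynomial in the word length and the inverse accuracy. It requires no assumption on the dependence inside a document. The best previous bound for general families was linear in $\log|H|$, with a square-root saving known for independent, identically distributed words. We also show that our dependence on $m$, $\log|H|$ and $\epsilon$ is optimal. In particular, for words of bounded length and $m\le d$, a near-optimal vocabulary of $d$ tokens takes $\tilde\Theta(\sqrt{md}/\epsilon)$ documents.

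## 1 Introduction

Adapting a language model to a sensitive domain uses the private text twice, once to choose the vocabulary and once to fit the weights. Hoory et al. (2021) observed that both uses must be protected. For the first, they add Gaussian noise to the word counts, discard the small counts, and run WordPiece on what remains. Their unit of privacy is an example of $N$ words, yet their noise grows only like $\sqrt N$.

This design is attractive because a private histogram can be post-processed at no further cost. Its guarantee, however, concerns privacy alone. It does not say whether a vocabulary that is good for the released histogram is good for the corpus, and Hoory et al. leave tighter bounds and end-to-end theory for future work. Indeed, thresholding can lose everything a tokenizer needs, since a frequent word piece may occur only inside rare words.

We would like a histogram on which *every* candidate vocabulary has nearly its true cost. This is a query release problem, with one query per vocabulary. For $e^k$ queries, private multiplicative weights solves it with a number of documents linear in $k$, however long the documents are (Hardt and Rothblum, 2010). If all words are independent draws from one distribution, a factor $\sqrt N$ can be saved (Ghazi et al., 2023). Text does not meet this assumption. The words of a clinical note share a patient, a diagnosis and an author.

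In this work we show that independence is unnecessary. What matters is the number $m$ of documents that suffice *without* privacy. At fixed accuracy, and up to logarithms, we release an accurate private histogram from

$$n\approx\frac{b\sqrt{mk}+b^2m}{\epsilon}$$

documents, where $b$ is the logarithm of the number of possible words (Theorem 1). We also prove that $\Omega(\sqrt{bmk}/\epsilon)$ documents can be necessary (Theorem 4). One can always take $m=O(k)$. Thus, for short words, the private sample size is the geometric mean of the non-private sample size and the description length of a query, divided by $\epsilon$. Independent words have $m\approx k/N$, so the $\sqrt N$ saving is a special case.

The main difficulty is that we cannot rely on randomness inside a document to hide it. We instead fit a maximum-entropy histogram to blocks of $m$ documents, allowing each block to tilt the histogram slightly. One document changes the tilt of its block by about $1/\sqrt m$, and the block has weight $m/n$. The fit therefore moves by only about $\sqrt m/n$ in Hellinger distance, on every corpus (Section 3.2). A noisy vote then turns this stability into about $k$ private synthetic words, at the cost of a factor $\sqrt k$ (Section 3.3). Section 5 applies the result to vocabularies, to complete language models, and to bigram statistics of worst-case corpora.

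## 2 Previous Work

We first review private vocabularies, and then methods for protecting units that contain many items.

### 2.1 Private Vocabularies and Histograms

Two corpora are *neighbors* if one is obtained from the other by replacing one document.

**Definition 1** (Dwork et al., 2006). *Random variables $Y,Y'$ are $(\epsilon,\delta)$-close if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for every event $S$, and likewise with $Y,Y'$ exchanged. An algorithm is $(\epsilon,\delta)$-differentially private (DP) if its outputs on any two neighbors are $(\epsilon,\delta)$-close.*

Thresholded noisy histograms go back to Korolova et al. (2009). They were refined for set union and $n$-gram extraction (Gopi et al., 2020; Kim et al., 2021), and applied to tokenizers by Hoory et al. (2021) and Ponomareva et al. (2022). Bagdasaryan et al. (2022) train a tokenizer on text sampled from a private model. These works do not bound the loss relative to the best vocabulary.

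For general query families, private multiplicative weights attains error $\alpha$ from $\tilde O(k\sqrt b/(\alpha^2\epsilon))$ records (Hardt and Rothblum, 2010). This is nearly optimal in the worst case when each record is a single item (Bun et al., 2014).

### 2.2 Protecting Units with Many Items

Square-root savings under user-level privacy are known for discrete distributions (Liu et al., 2020; Kamath et al., 2026), and for means and convex objectives when the users' contributions concentrate (Levy et al., 2021). The closest result to ours is that of Ghazi et al. (2023). They convert any item-level private algorithm into a user-level one with a $\sqrt N$ saving, provided that all items of all users are i.i.d.

Dependence has been treated in specific models, such as Markov chains (Gupta et al., 2026) and longitudinal regression (Sopa et al., 2026). The black-box evaluator of Afzali et al. (2026b) allows arbitrary users, but its overhead is polynomial in the output dimension, which here is the number of possible words. We know of no earlier bound sublinear in $k$ for general queries and dependent items.

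Our construction uses several known ideas. These are regularized maximum entropy (Dudík et al., 2007), stability from strong convexity (Bousquet and Elisseeff, 2002), and sample-and-aggregate (Nissim et al., 2007). The discrepancy in Eq. (2) is a restricted Donsker–Varadhan formula of the kind studied by Birrell et al. (2022).

Our vote uses shared random points under the graph of a density, as in correlated sampling (Angel and Spinka, 2019). Correlated sampling has been used for privacy by Ghazi et al. (2021), Cohen et al. (2023) and Afzali et al. (2026a). To release $T$ samples, the last of these asks for distributions that agree to within $O(1/T)$ in total variation. Our graded vote tolerates inverse-polylogarithmic disagreement, and its privacy cost is governed by Hellinger sensitivity.

## 3 Releasing a Differentially Private Word Histogram

In this section we state the main theorem, develop the two parts of the algorithm, and combine them. Standard facts (F1)–(F5) are collected in Appendix A.

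### 3.1 Problem Formulation

Let $X$ be a public finite set of possible words, such as all strings of bounded length. A *histogram* is a probability vector on $X$. A document $v$ is a nonempty list of words, with normalized histogram $p_v$. For a collection $A$ of documents, $p_A$ is the average of their histograms. A document may be one training example or everything written about one patient.

Let $H\subset[-1,1]^X$ be a public finite family of queries. We assume $|X|\ge3$ and $|H|\ge2$, and write

$$b=\ln|X|,\qquad k=\ln(2|H|),\qquad \|z\|_H=\max_{h\in H}|\langle h,z\rangle|.$$

Note that $\|z\|_H\le\|z\|_1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\alpha,\epsilon,\delta\in(0,1)$, let $m\ge1$ be an integer, and put*

$$M=\frac{b^2m}{\alpha^5},\qquad T=\left\lceil\frac{784k}{\alpha^2}\right\rceil,\qquad L=\ln\frac{8T}{\epsilon\delta}.$$

*Suppose that*

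$$n\ge\frac C\epsilon\left(L\sqrt{Mk}+L^{5/2}M\right).\tag{1}$$

*Then there is an $(\epsilon,\delta)$-DP algorithm that maps corpora of $n$ documents to histograms $\hat p$ such that, for every corpus $D$ and every histogram $p$,*

$$\mathbb E\|\hat p-p\|_H\le2\,\mathbb E_A\|p_A-p\|_H+\alpha.$$

*Here $A$ consists of $m$ documents drawn uniformly from $D$ without replacement.*

We use the theorem in two ways. For a fixed corpus, take $p=p_D$ and let $\rho_m=\mathbb E_A\|p_A-p_D\|_H$. For documents drawn independently from any distribution $P$, take $p=\mathbb E_{v\sim P}\,p_v$ and let $\rho_m$ be the expected error of $m$ such documents. In both cases the private error is at most $2\rho_m+\alpha$. Privacy holds whatever the value of $\rho_m$.

The algorithm has three steps:

(i) Split the corpus at random into a small number of groups.

(ii) Fit a stable histogram to each group.

(iii) Release synthetic words by a noisy vote among the fitted histograms.

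### 3.2 Fitting a stable histogram

We measure stability by the Hellinger distance $\operatorname{hel}(U,U')=\|\sqrt U-\sqrt{U'}\|_2$. Let $K$ be the convex hull of $H\cup(-H)$, and set $\tau=\alpha/4$ and $\lambda=4b/\alpha$. For histograms $p$ and $U$, define

$$\Psi_p(U)=\max_{h\in K}\left\{\langle h,p\rangle-\frac1\tau\ln\langle e^{\tau h},U\rangle\right\}.\tag{2}$$

This is a maximum of convex functions of $U$, so it is convex. By (F2),

$$\|p-U\|_H-\tau/2\le\Psi_p(U)\le\|p-U\|_H.\tag{3}$$

Given a list of $Gm$ documents, the procedure **Fit** does the following.

1. Cut the list into $G$ consecutive blocks of $m$ documents, with histograms $p_1,\dots,p_G$.
2. Return the histogram $U$ that minimizes
$$F(U)=\sum_{x}U(x)\ln U(x)+\frac\lambda G\sum_{g=1}^G\Psi_{p_g}(U).$$

The minimizer is unique by strict convexity. It has full support, because each $\Psi_p$ is Lipschitz on the simplex while $t\ln t$ has slope $-\infty$ at zero.

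For $U$ of full support and a maximizer $h$ in (2), define the *tilt*

$$r_p(U)=\frac{e^{\tau h}}{\langle e^{\tau h},U\rangle}\in[e^{-2\tau},e^{2\tau}]^X.$$

The following lemma is the source of the square root.

**Lemma 1.** *The tilt does not depend on the choice of maximizer. Moreover, $r=r_p(U)$ and $r'=r_{p'}(U)$ satisfy*

$$\sum_xU(x)\,(r(x)-r'(x))^2\le4\tau\|p-p'\|_H.$$

*Proof.* Let $h,h'$ be any maximizers for $p,p'$, with tilts $r,r'$. Products of vectors are taken coordinatewise. The gradient of the objective in (2) at $h$ is $p-rU$. Optimality over the convex set $K$ gives

$$\langle h'-h,\,p-rU\rangle\le0,\qquad\langle h-h',\,p'-r'U\rangle\le0.$$

Adding these yields

$$\langle h-h',(r-r')U\rangle\le\langle h-h',p-p'\rangle\le2\|p-p'\|_H.$$

Now $\ln r-\ln r'$ differs from $\tau(h-h')$ by a constant, and the coordinates of $(r-r')U$ sum to zero. Hence

$$\langle\ln r-\ln r',(r-r')U\rangle\le2\tau\|p-p'\|_H.$$

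Since $r,r'\le e^{2\tau}<2$, we have $(r-r')(\ln r-\ln r')\ge(r-r')^2/2$. This proves the inequality. Taking $p'=p$ proves the first claim. □

By Lemma 1 and (F4), $\Psi_p$ is differentiable at every histogram $U$ of full support, with gradient $-r_p(U)/\tau$. Convexity then gives, for any two such histograms,

$$\langle r_p(U)-r_p(U'),\,U-U'\rangle\le0.\tag{4}$$

**Theorem 2.** *Let $U$ be the output of Fit.*

*(a) For every histogram $p$,*
$$\|U-p\|_H\le\frac2G\sum_g\|p_g-p\|_H+\frac\alpha2.$$

*(b) Suppose $G\ge20b/\alpha$, and let $U'$ be the output after one document is replaced arbitrarily. Then*
$$\operatorname{hel}(U,U')\le\frac{16b}{\alpha^{3/2}G\sqrt m}.$$

*Proof.* (a) The first term of $F$ lies in $[-b,0]$. Therefore $F(U)\le F(p)$ and (3) imply

$$\frac1G\sum_g\|p_g-U\|_H\le\frac1G\sum_g\|p_g-p\|_H+\frac b\lambda+\frac\tau2.$$

Since $b/\lambda+\tau/2<\alpha/2$, the claim follows from the triangle inequality.

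(b) Let $p'_g$ be the new block histograms. Only one changes, say the first, and $\|p_1-p_1'\|_H\le2/m$. As $U$ has full support, its optimality condition is

$$\ln U=\frac{\lambda}{\tau G}\sum_gr_{p_g}(U)+\text{const},$$

and the analogous identity holds for $U'$. Put $\Delta=\operatorname{hel}(U,U')$ and $f=r_{p_1}(U)-r_{p'_1}(U)$. Then

$$
\begin{aligned}
4\Delta^2&\le\langle\ln U-\ln U',\,U-U'\rangle\\
&=\frac\lambda{\tau G}\sum_g\langle r_{p_g}(U)-r_{p'_g}(U'),\,U-U'\rangle\\
&\le\frac\lambda{\tau G}\langle f,\,U-U'\rangle.
\end{aligned}
$$

The first line is (F3). In the last line, (4) lets us replace each $r_{p'_g}(U')$ by $r_{p'_g}(U)$, after which all terms but the first vanish.

Lemma 1 gives $\sum_xU(x)f(x)^2\le8\tau/m$. Also $\|f\|_\infty\le e^{2\tau}-e^{-2\tau}\le5\tau$. Using the identity

$$U-U'=2\sqrt U(\sqrt U-\sqrt{U'})-(\sqrt U-\sqrt{U'})^2$$

and Cauchy–Schwarz, we get $\langle f,U-U'\rangle\le2\Delta\sqrt{8\tau/m}+5\tau\Delta^2$. Since $G\ge5\lambda$,

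$$4\Delta^2\le\frac{2\sqrt8\,\lambda}{G\sqrt{\tau m}}\,\Delta+\Delta^2.$$

Thus $\Delta\le2\lambda/(G\sqrt{\tau m})$, which is the stated bound. □

### 3.3 Releasing words by a noisy vote

Hellinger stability does not by itself make sampling from $U$ private with a small $\delta$, because a rare word could owe almost all its probability to one document. We therefore require support from several groups before a word is released. This is the noise-and-threshold step of Hoory et al. (2021), applied to random candidates that do not depend on the corpus.

Fix an integer $T\ge1$ and $\epsilon,\delta\in(0,1)$, and set

$$L=\ln\frac{8T}{\epsilon\delta},\qquad R=\left\lceil\frac{12L^{3/2}}\epsilon\right\rceil,\qquad\sigma^2=\frac1{32L}.$$

Let $\phi(t)=\min\{1,\max\{0,t-1\}\}$. Given histograms $U_1,\dots,U_R$, the procedure **Vote** does the following.

1. Draw $T|X|$ independent candidates $(x,y)$ uniformly from $X\times(0,1]$.
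2. Give each candidate the score $s(x,y)=\frac1R\sum_{i=1}^R\phi(U_i(x)/y)$.
3. Discard the candidates with score zero. Add independent $\mathcal N(0,\sigma^2)$ noise to the other scores, and keep the candidates whose noisy score exceeds $1/2$.
4. Return the normalized histogram $\hat p$ of the words $x$ of the kept candidates, or the uniform histogram if none is kept.

**Lemma 2.** *For $u,u'\in[0,1]$,*

$$\int_0^1|\phi(u/y)-\phi(u'/y)|\,dy=|u-u'|\ln2,$$

$$\int_0^1(\phi(u/y)-\phi(u'/y))^2\,dy\le6(\sqrt u-\sqrt{u'})^2.$$

*Proof.* Direct integration gives $\int_0^1\phi(u/y)\,dy=u\ln2$. The first identity follows because $\phi$ is nondecreasing.

For the second, let $u>u'$ and $t=\min\{u/y,2\}$. Since $\phi$ is also 1-Lipschitz,

$$0\le\phi(u/y)-\phi(u'/y)\le\phi(t)-\phi(tu'/u)\le2(u-u')/u.$$

The second integral is therefore at most $2\ln2\cdot(u-u')^2/u\le8\ln2\cdot(\sqrt u-\sqrt{u'})^2$. □

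**Theorem 3.** *(a) Suppose two inputs to Vote differ in a single histogram, by Hellinger distance at most $\epsilon R/(40L\sqrt T)$. Then the two outputs are $(\epsilon,\delta)$-close.*

*(b) For every input,*
$$\mathbb E\|\hat p-U_1\|_H\le7\sqrt{\frac kT}+\frac{26\sqrt L}{R}\sum_{i=1}^R\|U_i-U_1\|_1.$$

*Proof.* (a) Let $U,U'$ be the histograms that differ, and let $\Delta=\operatorname{hel}(U,U')$. Use the same candidates $(x_j,y_j)$ for both inputs, and let $s,s'$ be the two vectors of scores. Then

$$R^2\|s-s'\|_2^2=Z:=\sum_j\big(\phi(U(x_j)/y_j)-\phi(U'(x_j)/y_j)\big)^2.$$

The summands are independent and lie in $[0,1]$, and Lemma 2 gives $\mathbb EZ\le6T\Delta^2$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^Z\le e^{12T\Delta^2}$. By Markov's inequality, except with probability $e^{-L}$,

$$\|s-s'\|_2^2\le\frac{12T\Delta^2+L}{R^2}\le\frac{\epsilon^2}{L^2}\left(\frac{12}{1600}+\frac1{144}\right)<\frac{\epsilon^2}{64L^2}=\frac{\epsilon^2\sigma^2}{2L}.$$

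Consider modified runs that discard every candidate whose score is zero under either input. For fixed candidates satisfying the last display, the modified runs are $(\epsilon,1.25e^{-L})$-close by (F1) and post-processing. Averaging over the candidates, they are $(\epsilon,2.25e^{-L})$-close.

The true run on the first input differs from its modification only if it keeps a candidate with $s_j>0=s'_j$. Such a candidate is supported by $U$ alone, so $y_j<U(x_j)$ and $s_j\le1/R\le1/4$. The expected number of candidates with $y_j<U(x_j)$ is $T$. A candidate with score at most $1/4$ is kept with probability at most $e^{-1/(32\sigma^2)}=e^{-L}$. Hence the true and modified runs differ with probability at most $Te^{-L}$, and the same holds for the second input.

The true runs are therefore $(\epsilon,\delta')$-close with

$$\delta'=\big(2.25+(1+e^\epsilon)T\big)e^{-L}\le6Te^{-L}\le\delta.$$

(b) Let $\kappa(s)$ be the probability of keeping a candidate with score $s$. On $(0,1]$, the function $\kappa$ is Lipschitz with constant $1/(\sigma\sqrt{2\pi})$. It satisfies $\kappa(0)=0$, and its jump at zero is at most $e^{-1/(8\sigma^2)}=e^{-4L}$. Define

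$$a(x)=\int_0^1\kappa(s(x,y))\,dy.$$

If every $U_i$ were equal to $U_1$, a change of variable would give $a=cU_1$, where

$$c=\int_0^1\kappa(\phi(1/z))\,dz\ge\frac{\kappa(1)}2\ge\frac14.$$

In general, we compare $s(x,y)$ with $\phi(U_1(x)/y)$. Both vanish unless $y<\max_iU_i(x)$, and $\sum_x\max_iU_i(x)\le R$. Write $S=\frac1R\sum_i\|U_i-U_1\|_1$. Lemma 2 gives

$$\eta:=\|a-cU_1\|_1\le\frac{\ln2}{\sigma\sqrt{2\pi}}\,S+Re^{-4L}\le1.6\sqrt L\,S+\frac1{16T}.$$

The last step uses $R\le13L^{3/2}/\epsilon$, $e^{-L}\le\epsilon/(8T)$ and $L\ge\ln8$. As $1/T\le\sqrt{k/T}$, it suffices to prove

$$\mathbb E\|\hat p-U_1\|_H\le16\eta+6\sqrt{k/T}.$$

If $\eta>1/8$, this holds because the error never exceeds 2. Otherwise $\|a\|_1\ge1/8$, and $q=a/\|a\|_1$ satisfies $\|q-U_1\|_1\le2\eta/c\le8\eta$.

The number $J$ of kept candidates is binomial with mean $T\|a\|_1\ge T/8$. Given $J$, the kept words are independent draws from $q$. By (F2), the conditional mean of $\|\hat p-q\|_H$ is at most $\sqrt{4k/(J+1)}$. This bound also holds for $J=0$, since $k\ge1$. Finally, (F3) gives $\mathbb E[1/(J+1)]\le8/T$. By Jensen's inequality, $\mathbb E\|\hat p-q\|_H\le\sqrt{32k/T}\le6\sqrt{k/T}$. □

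### 3.4 Combining the two procedures

**Parameters.** Take $M,T,L$ from Theorem 1 and $R$ from Section 3.3. Put $G=\lfloor n/(Rm)\rfloor$ and $n_1=Gm$. The algorithm permutes the corpus uniformly at random and forms $R$ disjoint groups of $n_1$ documents. It applies Fit to each group, obtaining $U_1,\dots,U_R$, and returns the output of Vote.

*Proof of Theorem 1.* For large $C$, condition (1) and $R\le13L^{3/2}/\epsilon$ imply $n\ge Rm$, and then

$$n_1\ge\frac n{2R}\ge\frac{CLM}{26}.\tag{5}$$

In particular $G\ge20b/\alpha$. By Theorem 2(b), Fit has Hellinger sensitivity at most

$$\Delta=\frac{16b}{\alpha^{3/2}G\sqrt m}=\frac{16\alpha\sqrt M}{n_1}.$$

*Privacy.* Fix the permutation. Replacing a document changes at most one $U_i$. Since $\sqrt T\le29\sqrt k/\alpha$, for large $C$ we have

$$\frac\Delta R\le\frac{32\alpha\sqrt M}n\le\frac{32\alpha\epsilon}{CL\sqrt k}\le\frac\epsilon{40L\sqrt T}.$$

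Theorem 3(a) applies, and averaging over the permutation preserves its conclusion.

*Accuracy.* Each block is a uniform sample of $m$ documents without replacement. So Theorem 2(a) gives

$$\mathbb E\|U_1-p\|_H\le2\,\mathbb E_A\|p_A-p\|_H+\alpha/2.$$

We next show that the groups nearly agree. Reveal the indices of the documents in group $i$ one at a time, and consider the Doob martingale of the vector $\sqrt{U_i}$. Given the indices revealed so far, take two possible values for the next one. Exchanging these two indices is a bijection between the corresponding completions, and it alters at most two positions in the group. Each martingale increment therefore has Euclidean norm at most $2\Delta$. The increments are orthogonal in $L^2$, so

$$\mathbb E\big\|\sqrt{U_i}-\mathbb E\sqrt{U_i}\big\|_2^2\le4n_1\Delta^2.$$

The mean $\mathbb E\sqrt{U_i}$ is the same for all $i$. By (F3) and the triangle inequality,

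$$\mathbb E\|U_i-U_1\|_1\le8\sqrt{n_1}\,\Delta=128\alpha\sqrt{M/n_1}.$$

By (5), the second term in Theorem 3(b) has expectation at most $\alpha/4$ for large $C$. The first term is at most $\alpha/4$ by the choice of $T$. Hence $\mathbb E\|\hat p-U_1\|_H\le\alpha/2$, which completes the proof. □

## 4 Application Setup

To apply Theorem 1 we need a query family and a bound on $\rho_m$. The algorithm itself does not need to know the data model.

**Topical text.** By (F2) and (F5), $\rho_m\le\sqrt{2k/m}$ always holds. Long documents can do much better. Suppose each document independently draws weights $\pi$ on $t$ topics from an arbitrary fixed distribution. Given $\pi$, it consists of $N$ independent passages of equal length. Each passage has expected histogram $\sum_j\pi_j\mu_j$, where the topic histograms $\mu_j$ are unknown. Words inside a passage may depend on each other in any way. Then

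$$\rho_m\le\sqrt{\frac tm}+\sqrt{\frac{2k}{mN}}.\tag{6}$$

Indeed, the average of $m$ weight vectors has expected $\ell_1$ distance at most $\sqrt{t/m}$ from its mean, by Cauchy–Schwarz. Given the weights, (F2) applies to the $mN$ passages.

**Vocabulary selection.** Let $X$ be the strings of length at most $\ell$ over an alphabet $\Sigma$. A vocabulary $V$ consists of the letters together with a list of at most $d$ further tokens or merges. Fix any segmentation rule, such as longest match, fewest pieces or byte-pair encoding. Let $c_V(x)\le\ell$ be the number of pieces into which it cuts $x$. We take $H=\{c_V/\ell\}$, so that $b=O(\ell\log|\Sigma|)$ and $k=O(db)$.

**Language modeling.** The elements of $X$ need not be words. Let them be text windows of at most $w$ bytes, and view a document as the list of its windows. Let $H$ contain the per-window losses, clipped to $[0,1]$, of all models whose tokenizer and weights fit in $d$ bits. Then $b=O(w)$ and $k=O(d)$.

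**Bigram statistics.** Let $X=[d]\times[d]$, and let $H$ contain the queries $(i,j)\mapsto y_iz_j$ for $y,z\in\{\pm1\}^d$. These determine how often any class of words is followed by any other class. Call a document a *matching* if it lists $N$ bigrams with distinct first words and distinct second words. Appendix B shows that *every* corpus of matchings satisfies

$$\rho_m\le2\sqrt{2\gamma}+\tfrac43\gamma,\qquad\gamma=\frac{d\ln(2d)}{Nm}.\tag{7}$$

**Baselines.** We compare with private multiplicative weights (PMW), both alone and after the transformation of Ghazi et al. (2023). Thresholding the word counts has no comparable guarantee. A DP algorithm that outputs only words of the corpus releases a word confined to one document with probability at most $\delta$. If each word is a common stem followed by a long random suffix, such an algorithm releases almost nothing, although the stems make a good vocabulary.

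## 5 Results

In this section $\alpha$ is fixed, and $\tilde O$ hides polylogarithmic factors. Table 1 summarizes the comparison. Theorem 1 improves on PMW when $m\ll k/b^{3/2}$. For exactly i.i.d. words, Ghazi et al. retain a better dependence on $b$.

| Method | Assumption | Documents |
|---|---|---|
| PMW | none | $k\sqrt b/\epsilon$ |
| PMW with Ghazi et al. (2023) | all words i.i.d., $N\le k$ per document | $k\sqrt b/(\epsilon^2\sqrt N)$ |
| **Theorem 1** | $\rho_m\le\alpha$ | $(b\sqrt{mk}+b^2m)/\epsilon$ |
| **Theorem 4 (lower bound)** | $\rho_m\le\alpha$ | $\sqrt{bmk}/\epsilon$ |

Table 1: Number of documents for small constant error on all queries, up to logarithmic factors.

### 5.1 How Many Documents Suffice

A query that is optimal for $\hat p$ is within $2\|\hat p-p\|_H$ of optimal for $p$. The following corollaries come from this observation and from substituting the parameters of Section 4 into Theorem 1.

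**Corollary 1.** *For bounded word length $\ell$, $\tilde O((\sqrt{md}+m)/\epsilon)$ documents suffice to select a vocabulary of $d$ tokens with $(\epsilon,\delta)$-DP, so that its expected number of pieces per word exceeds the optimum by at most $2\ell(2\rho_m+\alpha)$. For topical text with $t\le d$, the excess is $O(\alpha)$ with*

$$\tilde O\left(\frac{\sqrt{td}+d/\sqrt N}{\epsilon}\right)$$

*documents.*

The release is accurate for all vocabularies at once. A heuristic such as WordPiece can therefore be run on it, and the cost it observes will be close to the true cost of its output.

**Corollary 2.** *From $\tilde O((w\sqrt{md}+w^2m)/\epsilon)$ documents, one can select a $d$-bit language model, including its tokenizer, with $(\epsilon,\delta)$-DP, so that its expected loss is within $4\rho_m+2\alpha$ of the global minimum.*

No convexity or smoothness is required, and a single release covers both the vocabulary and the weights. The standard bound for the exponential mechanism on this task is $O(d/\epsilon)$ documents (Dwork and Roth, 2014).

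**Corollary 3.** *There is an $(\epsilon,\delta)$-DP algorithm using $\tilde O(d/(\epsilon\sqrt N))$ documents whose expected maximum error over the bigram queries is $O(\alpha)$ on every corpus of matchings.*

Here the $\sqrt N$ saving holds for adversarially chosen data.

### 5.2 How Many Documents Are Necessary

Our lower bounds use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015; Bun et al., 2017). Let $X=[d]\times\{\pm1\}^B$. For $\theta\in[-1,1]^{d\times B}$, generate a word $(j,z)$ by choosing $j$ uniformly and then choosing independent signs $z_a$ with means $\theta_{ja}$. Let $p_\theta$ be the law of this word, and let each document consist of $N$ independent words. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $\theta$ be uniform on $[-1,1]^{d\times B}$ and let $\epsilon\le1$. Suppose an $(\epsilon,\delta)$-DP algorithm receives $n$ such documents and outputs $W\in[-1,1]^{d\times B}$. Then*

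$$\mathbb E\langle W,\theta\rangle\le n\left(\epsilon\sqrt{NB}+2NB\delta\right).$$

**Theorem 4.** *Let $\alpha,\epsilon\in(0,1)$, $d\ge2$, $1\le m\le d$ and $\delta\le\alpha\epsilon/d$.*

*(a) For each integer $B$ with $\log_2d\le B\le d$, there are $X$ and $H$ with $b=\Theta(B)$ and $k=\Theta(d)$ for which the following holds. Any $(\epsilon,\delta)$-DP algorithm with expected error at most $1/8$ on all document distributions satisfying $\rho_m\le\alpha$ needs $n=\Omega(\alpha\sqrt{bmk}/\epsilon)$.*

*(b) Consider selecting $d$ tokens for two-letter words over an alphabet of size $d+2$. Any $(\epsilon,\delta)$-DP algorithm with expected excess at most $1/8$ pieces per word on all document distributions satisfying $\rho_m\le\alpha$ needs $n=\Omega(\alpha\sqrt{md}/\epsilon)$.*

*Proof.* (a) Let $H$ consist of the queries $(j,z)\mapsto y_jz_a$ for $y\in\{\pm1\}^d$ and $a\in[B]$. Take $N=\lceil2k/(\alpha^2m)\rceil$, so that $\rho_m\le\alpha$ for every $\theta$ by (F2). From the output $\hat p$, define $\hat\theta_{ja}=d\sum_zz_a\hat p(j,z)$. Then

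$$\|\hat p-p_\theta\|_H=\max_a\frac1d\sum_j|\hat\theta_{ja}-\theta_{ja}|.$$

Let $W_{ja}\in\{\pm1\}$ be the sign of $\hat\theta_{ja}$. We have $W_{ja}\theta_{ja}\ge|\theta_{ja}|-2|\hat\theta_{ja}-\theta_{ja}|$ and $\mathbb E|\theta_{ja}|=1/2$. Hence $\mathbb E\langle W,\theta\rangle\ge dB/4$.

Since $N=O(d/(\alpha^2m))$ and $B\le d$, the condition on $\delta$ gives $NB\delta=O(\epsilon\sqrt{NB})$. Lemma 3 now yields

$$n=\Omega\left(\frac{d\sqrt B}{\epsilon\sqrt N}\right)=\Omega\left(\frac{\alpha\sqrt{mdB}}\epsilon\right).$$

(b) Take $B=1$ and read $(j,z)$ as a two-letter word. It costs one piece if it belongs to $V$ and two otherwise, so $V$ has cost $2-p_\theta(V)$. Take $N=\lceil2d/(\alpha^2m)\rceil$. The histogram of $mN$ words has expected $\ell_1$ error at most $\sqrt{2d/(mN)}$, so $\rho_m\le\alpha$.

Put $W_j=\mathbf 1[(j,+1)\in V]-\mathbf 1[(j,-1)\in V]$. Then

$$p_\theta(V)\le\frac12+\frac{\langle W,\theta\rangle}{2d}.$$

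Choosing the likelier sign for each $j$ attains $1/2+\|\theta\|_1/(2d)$, whose mean is $3/4$. An expected excess of at most $1/8$ therefore forces $\mathbb E\langle W,\theta\rangle\ge d/4$. We conclude as in (a). □

For fixed $\alpha\le1/100$, Theorem 1 and Corollary 1 meet the accuracy required in Theorem 4. The vocabulary bound is therefore tight up to logarithms. When $m\le k/b^2$, the general bound is tight up to logarithms and a factor $\sqrt b$.

## 6 Discussion and Future Work

We have shown that the square-root benefit of long documents does not rest on independent words. It follows whenever a modest number of documents represents the corpus on the statistics of interest. Under this condition, one private histogram serves every vocabulary, or every model in a given class, and the dependence on $m$, $k$ and $\epsilon$ is optimal up to logarithms.

Our results concern the amount of data. The algorithm enumerates $X$ and optimizes over the convex hull of $H$, which takes exponential time for vocabularies and language models. Its constants are also large, and we report no experiments. Finding a practical version of Fit is a natural next step.

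Two quantitative questions remain. We have not determined whether the leading term should contain $b$ or $\sqrt b$, and we do not know the optimal dependence on $\alpha$.

## A Standard facts

**(F1) Gaussian mechanism** (Dwork and Roth, 2014, Theorem A.1). Let $\epsilon,\delta'\in(0,1)$. If $\|s-s'\|_2\sqrt{2\ln(1.25/\delta')}<\epsilon\sigma$, then $\mathcal N(s,\sigma^2I)$ and $\mathcal N(s',\sigma^2I)$ are $(\epsilon,\delta')$-close. Closeness is preserved by post-processing.

**(F2) Hoeffding's lemma** (Hoeffding, 1963). For a random variable $Z\in[-1,1]$ and $\tau>0$,

$$\mathbb EZ\le\tau^{-1}\ln\mathbb Ee^{\tau Z}\le\mathbb EZ+\tau/2.$$

Combined with the usual bound on a maximum of sub-Gaussian variables, it shows that independent random histograms $q_1,\dots,q_J$ satisfy

$$\mathbb E\Big\|\frac1J\sum_j(q_j-\mathbb Eq_j)\Big\|_H\le\sqrt{2k/J}.$$

**(F3) Elementary inequalities.** For $u,u'>0$, we have $(u-u')(\ln u-\ln u')\ge4(\sqrt u-\sqrt{u'})^2$. For histograms, $\|U-U'\|_1\le2\operatorname{hel}(U,U')$. Both follow from Cauchy–Schwarz. For a binomial variable $J$ with positive mean, $\mathbb E[1/(J+1)]\le1/\mathbb EJ$.

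**(F4) Danskin's theorem** (Danskin, 1967). Let $K$ be compact, and let $f(U,h)$ and $\nabla_Uf(U,h)$ be jointly continuous for $h\in K$ and $U$ near $U_0$. If all maximizers of $f(U_0,\cdot)$ give the same gradient $\nabla_Uf$, then $\max_{h\in K}f(\cdot,h)$ is differentiable at $U_0$ with that gradient.

**(F5) Matrix sampling** (Tropp, 2015, Corollary 6.2.1). Let $S$ be a random $d\times d$ matrix. Suppose the operator norms $\|S\|$, $\|\mathbb ESS^\top\|$ and $\|\mathbb ES^\top S\|$ are all at most $\beta$. Then the average $\bar S$ of $m$ independent copies satisfies

$$\mathbb E\|\bar S-\mathbb ES\|\le\sqrt{\frac{2\beta\ln(2d)}m}+\frac{2\beta\ln(2d)}{3m}.$$

Moreover, the expectation of a convex function of a sample mean does not increase when sampling with replacement is changed to sampling without replacement (Hoeffding, 1963; Gross and Nesme, 2010).

## B Deferred proofs

*Proof of Eq. (7).* Regard histograms as $d\times d$ matrices. Let $\Lambda_1$ and $\Lambda_2$ be the diagonal matrices of the row sums and column sums of $p_D$, with $1/d$ added to each diagonal entry. Both have trace 2, so every matrix $Z$ satisfies

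$$\|Z\|_H=\max_{y,z\in\{\pm1\}^d}|y^\top Zz|\le2\,\|\Lambda_1^{-1/2}Z\Lambda_2^{-1/2}\|.$$

For a uniformly random document $v$ of $D$, put $S=\Lambda_1^{-1/2}p_v\Lambda_2^{-1/2}$. Since $Np_v$ is a partial permutation matrix, we have $\|S\|\le d/N$ and $p_vp_v^\top=\operatorname{diag}(p_v\mathbf 1)/N$. Using $\Lambda_2^{-1}\preceq dI$, we obtain

$$\mathbb ESS^\top\preceq\frac dN\,\Lambda_1^{-1/2}\operatorname{diag}(p_D\mathbf 1)\,\Lambda_1^{-1/2}\preceq\frac dN\,I.$$

The same bound holds for $\mathbb ES^\top S$. Now apply (F5) with $\beta=d/N$. □

*Proof of Lemma 3.* For the $i$-th document $v_i$, define

$$Z_i=\sum_{(j,z)\in v_i}\ \sum_{a=1}^BW_{ja}(z_a-\theta_{ja}).$$

Let $g_{ja}(\theta)=\mathbb E[W_{ja}\mid\theta]$, which is a polynomial in $\theta$. For a sign $z$, the derivative of $\ln\frac{1+tz}2$ in $t$ is $(z-t)/(1-t^2)$. Differentiating the likelihood of the corpus therefore gives

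$$\sum_i\mathbb E[Z_i\mid\theta]=\sum_{j,a}(1-\theta_{ja}^2)\,\frac{\partial g_{ja}}{\partial\theta_{ja}}.$$

Integrate each term by parts in $\theta_{ja}$. The boundary terms vanish, and we get

$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle W,\theta\rangle.\tag{8}$$

Now fix $\theta$ and $i$. Let $W'$ be the output when $v_i$ is replaced by an independent copy. Define $Z'$ like $Z_i$, using the original $v_i$ and the output $W'$. Since $W'$ is independent of $v_i$, we have $\mathbb EZ'=0$ and $\mathbb E[Z'^2]\le NB$. The positive and negative parts of $Z'$ thus have a common mean $\nu\le\sqrt{NB}/2$.

Both $|Z_i|$ and $|Z'|$ are at most $2NB$. Integrating the privacy inequality over level sets gives

$$\mathbb E(Z_i)_+\le e^\epsilon\nu+2NB\delta,\qquad\mathbb E(Z_i)_-\ge e^{-\epsilon}\nu-2NB\delta.$$

Therefore $\mathbb EZ_i\le\sinh(\epsilon)\sqrt{NB}+4NB\delta\le2\epsilon\sqrt{NB}+4NB\delta$. Averaging over $\theta$ and substituting into (8) proves the lemma. □
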